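# A Short Proof of the Eluder Dimension Bound for Optimistic Constraint Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the analysis of optimistic constraint propagation (OCP), the algorithm of Wen and Van Roy for episodic reinforcement learning in deterministic systems. Their main theorem states that if the hypothesis class $\mathcal Q$ contains the true value function, then the number of suboptimal episodes is at most the eluder dimension of $\mathcal Q$. We give a three-paragraph proof of this theorem, with the same algorithm, assumptions, and bound. The proof compares predicted values with the rewards actually collected. It shows that in every suboptimal episode, one of the recorded constraints is an equation that some remaining hypothesis violates.

## 1. Introduction

An agent in a large state space must generalize from what it has seen, and it must explore in a way that suits this generalization. Wen and Van Roy [10, 11] showed how to do both in deterministic systems. Their algorithm, optimistic constraint propagation (OCP), is given a class $\mathcal Q$ of candidate value functions. If the true value function $Q^*$ is among them, OCP loses reward in at most $\dim_{\mathrm E}[\mathcal Q]$ episodes, where $\dim_{\mathrm E}$ is the eluder dimension of Russo and Van Roy [9]. Wen and Van Roy also showed that no algorithm does better in the worst case.

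Several later lines of work treat related problems. Du et al. [1] allow $Q^*$ to lie slightly outside the class. They analyze a different, recursive algorithm, and they assume a fixed initial state and a positive optimality gap. Jiang et al. [4] and Jin et al. [5] handle stochastic systems, but their complexity measures involve the dynamics as well as the class. For deterministic transitions with noisy rewards, Wu et al. [12] and Mhammedi et al. [8] give efficient algorithms under linear Bellman completeness, and Ke et al. [6] do so when every policy has a linear action-value function. None of these results contains the theorem about OCP, and the only proof of it that we know is the original one.

That proof uses an auxiliary algorithm to build a list of independent state-action-period triples. A two-part induction over episodes then shows that OCP has learned the values on the list and acts optimally at triples that depend on it.

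In this paper, we proceed in the opposite order. We first find a period at which a value is learned, and independence follows at once. To find this period, we ask whether all remaining hypotheses predict exactly the reward that is collected during the rest of the episode. They do at the end of any episode, and they do not at the start of a suboptimal one. A period at which the answer changes is the one we need. This removes the auxiliary algorithm and the two-part induction, and we never have to show that an action is optimal.

Several ingredients are not ours. The observation that $Q^*$ is never discarded, and the idea that exact values travel backward from the end of an episode, are due to Wen and Van Roy. Comparing a predicted value with the reward actually earned is a standard device in the analysis of optimistic algorithms (see, e.g., [4]). The algorithm of [6] stores the reward collected from the last poorly covered step of an episode onward. Our final count is the elementary link between eluder dimension and chains of version spaces, which Hanneke [3] studies for classification. Our contribution is the short argument for Lemma 2, which lets these ideas apply directly to OCP.

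## 2. Episodic Learning in Deterministic Systems

We use the model of [11]. A system $\mathcal M=(\mathcal S,\mathcal A,H,F,R,S)$ has a state space $\mathcal S$, an action space $\mathcal A$, and a horizon $H$. Either space may be infinite. Episode $j=0,1,\dots$ starts at $x_{j,0}$, the $j$th term of an arbitrary sequence of states $S$. In period $t=0,\dots,H-1$, the agent sees $x_{j,t}$, chooses $a_{j,t}$, and earns $R_t(x_{j,t},a_{j,t})\in\mathbb R$. If $t<H-1$, it then moves to $x_{j,t+1}=F_t(x_{j,t},a_{j,t})$. The agent is not told $F$, $R$, or $S$.

Let $V_t^*(x)$ be the largest total reward obtainable from state $x$ in periods $t,\dots,H-1$. As in [11], an optimal policy is assumed to exist. Put
$$
Q_t^*(x,a)=R_t(x,a)+V_{t+1}^*(F_t(x,a)),
$$
omitting the second term when $t=H-1$. Then $V_t^*(x)=\sup_a Q_t^*(x,a)$.

Write $R^{(j)}$ for the total reward in episode $j$, and call the episode *suboptimal* if $R^{(j)}<V_0^*(x_{j,0})$. The regret up to time $T$ is
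$$
\operatorname{Regret}(T)=\sum_{j=0}^{\lfloor T/H\rfloor-1}\bigl(V_0^*(x_{j,0})-R^{(j)}\bigr).
$$

A *hypothesis class* $\mathcal Q$ is a nonempty set of real-valued functions of triples $z=(x,a,t)$. We write $Q(z)$ and $Q_t(x,a)$ interchangeably.

When the episode is fixed, we drop the index $j$ from states and actions and set
$$
z_t=(x_t,a_t,t),\qquad r_t=R_t(x_t,a_t),\qquad v_t(Q)=\sup_{a\in\mathcal A}Q_t(x_t,a)
$$
for $t<H$, together with $v_H(Q)=0$. Thus $v_t(Q)$ is the value that $Q$ predicts from period $t$ on. Suprema and infima may be infinite. In this notation, the Bellman equation reads
$$
Q^*(z_t)=r_t+v_{t+1}(Q^*),\qquad t=0,\dots,H-1. \tag{1}
$$

## 3. Optimistic Constraint Propagation

OCP accumulates interval constraints on values at visited triples, and it acts optimistically with respect to the hypotheses that remain. The following is Algorithms 1 and 2 of [11] in our notation.

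> **Algorithm 1 (OCP).** For each episode $j=0,1,\dots$:
>
> 1. *Select constraints.* Starting from $\mathcal Q$, impose the constraints recorded in earlier episodes one at a time, skipping any that would leave no hypothesis. Call the resulting set $\mathcal Q_j$.
> 2. *Act.* In each period $t$, choose $a_t\in\arg\max_{a\in\mathcal A}\ \sup_{Q\in\mathcal Q_j}Q_t(x_t,a)$.
> 3. *Record constraints.* For each period $t$, record the constraint $L_t\le Q(z_t)\le U_t$, where
> $$
> L_t=r_t+\inf_{Q\in\mathcal Q_j}v_{t+1}(Q),\qquad U_t=r_t+\sup_{Q\in\mathcal Q_j}v_{t+1}(Q). \tag{2}
> $$

In [11], step 1 gives priority to constraints with smaller upper bounds. The order will play no role here. As in [11], the maximum in step 2 is assumed to be attained, and ties may be broken in any way.

By step 2, every number $Q_t(x_t,a)$ with $Q\in\mathcal Q_j$ and $a\in\mathcal A$ is at most $\sup_{Q'\in\mathcal Q_j}Q'(z_t)$. Hence
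$$
Q(z_t)\ \le\ v_t(Q)\ \le\ \sup_{Q'\in\mathcal Q_j}Q'(z_t)\qquad\text{for all }Q\in\mathcal Q_j. \tag{3}
$$
This is all that we will use about the choice of actions.

## 4. Sample Efficiency of Optimistic Constraint Propagation

We first recall the measure of complexity in which the bound is expressed. We then state and prove the theorem.

### 4.1. Eluder Dimension

A triple $z$ is *independent* of a set of triples if some two members of $\mathcal Q$ agree on that set and differ at $z$. The *eluder dimension* $\dim_{\mathrm E}[\mathcal Q]$ is the supremum of the lengths of sequences in which each triple is independent of those before it [9, 11]. Two standard examples indicate its size.

- **Tabular case.** No triple can occur twice in such a sequence, so $\dim_{\mathrm E}[\mathcal Q]\le|\mathcal S||\mathcal A|H$.
- **Linear case.** If $\mathcal Q$ is a vector space of dimension $d$, then evaluations at the triples of such a sequence are linearly independent functionals, so $\dim_{\mathrm E}[\mathcal Q]\le d$.

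### 4.2. Learning with a Coherent Hypothesis Class

Following [11], we call $\mathcal Q$ *coherent* if it contains $Q^*$. The main theorem of that paper concerns this case.

**Theorem 1** (Wen and Van Roy [11, Theorem 1]). *Let OCP be run on any system $\mathcal M$ with a hypothesis class $\mathcal Q$ that contains $Q^*$. Then*
$$
\bigl|\{j:R^{(j)}<V_0^*(x_{j,0})\}\bigr|\le\dim_{\mathrm E}[\mathcal Q].
$$

If rewards are bounded in absolute value by $\overline R$, an episode can lose at most $2\overline RH$. The regret bound of [11] therefore follows.

**Corollary 1.** *If, in addition, $|R_t(x,a)|\le\overline R$ for all $(x,a,t)$, then $\operatorname{Regret}(T)\le2\overline RH\dim_{\mathrm E}[\mathcal Q]$ for every $T$.*

#### 4.2.1. Proof for Theorem 1

Assume throughout that $Q^*\in\mathcal Q$. The first lemma is essentially Lemma 1 of [11], and we include its proof.

**Lemma 1.** *For every $j$, the set $\mathcal Q_j$ contains $Q^*$, and its members satisfy all constraints recorded before episode $j$.*

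*Proof.* Suppose that $Q^*$ satisfies all constraints recorded before episode $j$, which holds vacuously for $j=0$. Then step 1 skips none of them and $Q^*\in\mathcal Q_j$, which is the claim for $j$. By (1) and (2), $Q^*$ also satisfies the constraints recorded in episode $j$, so the induction continues. ∎

The second lemma is the core of the argument, and it concerns a single episode.

**Lemma 2.** *If episode $j$ is suboptimal, then one of the constraints it records is an equation $Q(z)=c$ that some member of $\mathcal Q_j$ violates.*

*Proof.* Let $G_t=r_t+\dots+r_{H-1}$, with $G_H=0$, and consider the statement
$$
P_t:\qquad v_t(Q)=G_t\ \text{ for all }Q\in\mathcal Q_j.
$$
By definition, $P_H$ is true. But $P_0$ is false, because $Q^*\in\mathcal Q_j$ and $v_0(Q^*)=V_0^*(x_0)>G_0$. Choose $t$ such that $P_t$ is false and $P_{t+1}$ is true. By $P_{t+1}$ and (2), we have $L_t=U_t=r_t+G_{t+1}=G_t$, so the constraint for period $t$ is the equation $Q(z_t)=G_t$. If every member of $\mathcal Q_j$ satisfied it, both ends of (3) would equal $G_t$, and $P_t$ would be true. ∎

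*Proof for Theorem 1.* Let $j_1<\dots<j_n$ be suboptimal episodes. For each $i$, Lemma 2 gives an equation $Q(y_i)=c_i$ recorded in episode $j_i$ and a hypothesis $Q^{(i)}\in\mathcal Q_{j_i}$ that violates it. By Lemma 1, $Q^{(i)}$ satisfies the first $i-1$ equations, while $Q^*$ satisfies all $n$. So $Q^{(i)}$ and $Q^*$ agree at $y_1,\dots,y_{i-1}$ and differ at $y_i$. Each $y_i$ is thus independent of those before it, and $n\le\dim_{\mathrm E}[\mathcal Q]$. ∎

One member of every witnessing pair above is $Q^*$. The proof therefore also bounds the number of suboptimal episodes by the eluder dimension *centered at* $Q^*$, in which one of the two functions is required to be $Q^*$. This variant is the scale-zero case of a definition of Foster et al. [2] (see also [7]), and it is never larger than $\dim_{\mathrm E}[\mathcal Q]$.

#### 4.2.2. Comparison with the Original Proof

Both proofs begin with Lemma 1 and end with the definition of the eluder dimension. In between, the proof in [11] has three components, which our Lemma 2 replaces.

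- **An auxiliary algorithm.** Algorithm 3 of [11] maintains a list of triples. In each episode it appends the last visited triple, if any, that is independent of the list. Our choice of period refers to neither a list nor independence.
- **A second induction over episodes.** Lemma 2 of [11], the longest part of the proof, establishes two claims jointly: all remaining hypotheses are correct on the list, and a visited triple that depends on the list has an optimal action and a known value. It distinguishes three cases for the selected period and uses the max-min inequality to identify both interval endpoints with the optimal value. In our proof, the interval collapses by substitution of $P_{t+1}$ into (2).
- **An exploration-exploitation lemma.** Lemma 3 of [11] classifies all episodes and shows that every action is optimal when the list does not grow. We examine only suboptimal episodes and make no claim about the optimality of individual actions.

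The saving comes from measuring predictions against the collected reward $G_t$. The identity $G_t=r_t+G_{t+1}$ holds along every trajectory, whereas the corresponding identity for $V^*$ holds only at optimal actions.

## 5. Conclusion

We have reproved the sample efficiency theorem of Wen and Van Roy in its full generality. The Bellman equation keeps $Q^*$ feasible, optimism forces each suboptimal episode to record an equation that was not already implied, and the eluder dimension counts these equations.

The matching lower bound and the guarantees for state aggregation in [11] are separate results, which we have not revisited. Our argument relies on exact equalities. A natural next question is whether a version of $P_t$ with a tolerance leads to an equally short analysis, for a suitable variant of OCP, when $Q^*$ is only close to $\mathcal Q$.
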